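# Conformalized Selection with Noisy Labels and Fewer Audits than Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust conformalized selection (Yu, Wei and Jing, 2026) uses calibration data with noisy labels to pick out correctly classified test points. It controls the false discovery rate (FDR) and attains oracle power asymptotically, provided that certain noise-dependent weights are estimated consistently. We determine how far this requirement can be relaxed. There are $K$ classes, each label is corrupted with probability at most $\epsilon<1/2$, and the transition matrix is known only through $N$ audited pairs of clean and noisy labels. The weights cannot be estimated unless $N/K\to\infty$. Nevertheless, with $n\ge K$ calibration points, FDR control with oracle power is possible if and only if $N\ge K^{1-o(1)}$. Below this threshold, the optimal loss of power falls in steps. Let $\rho=\epsilon/(1-\epsilon)$ and $N=K^\gamma$, where $1-\frac1{L-1}<\gamma<1-\frac1L$ for an integer $L\ge2$. At FDR level $\alpha\in[\rho,1/2]$, the relative loss is $\rho^L/(\alpha+\rho^L)$ up to a factor $1-\rho$. The minimax error in estimating the false discovery proportion tends to exactly $\rho^L/2$. We also find the trade-off between $n$ and $N$, and show that adaptive audits remove the dependence on $K$, gaining one factor $\rho$ per round.

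## 1 Introduction

Automatic labeling requires a rule for deciding which predictions of a classifier to accept. Conformalized selection makes this decision with control of the false discovery rate (Benjamini and Hochberg, 1995), using a labeled calibration sample and no assumption on the quality of the classifier (Jin and Candès, 2023; Sun and Xia, 2025).

Yu, Wei and Jing (2026) extended this approach to noisy calibration labels. Their method, Robust Conformalized Selection (RCS), reweights the observed errors. For a fixed number of classes and consistently estimated weights, it controls the FDR asymptotically and matches the best oracle threshold. Under class-conditional noise the weights depend on the transition matrix. When this matrix has no known structure, they estimate it from a separate sample of clean and noisy label pairs. We call such a sample an *audit*.

With many classes, an audit says little about most rows of the matrix:

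- In *crowd-sourced annotation*, the test questions with known answers may cover only a small part of a large taxonomy.
- In *expert review*, the budget is limited. In one benchmark with 5,692 classes, reviewing 1% of the data leaves less than one example per class (arXiv:2612.37605).

We therefore ask how large an audit must be for any method to have the guarantees of RCS, and how much power must be lost when the audit is smaller.

### 1.1 Our Contributions

Let $K$ be the number of classes, $n$ the calibration size and $N$ the audit size. Let $\rho=\epsilon/(1-\epsilon)$, where $\epsilon$ bounds the noise rate.

1. We prove that every procedure with FDR control loses a fraction of order $\rho^L$ of the oracle power when $(n\wedge K)(N/K)^L\to0$. The proof constructs classifiers whose errors cancel the label noise along a chain of $L$ classes.
2. We give a procedure with finite-sample FDR control that loses only this much once $(n\wedge K)(N/K)^{L-1}\to\infty$. It estimates neither the matrix nor the weights consistently.
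3. We show that $r$ rounds of adaptively chosen audits give a loss of order $\rho^{r+1}$, with an audit size unrelated to $K$. For large $K$, this order cannot be improved.

The first two results give a necessary and sufficient condition for oracle power. It is strictly weaker than what consistent weights require. To our knowledge, neither bound on the audit size was known.

**Paper outline.** Section 2 sets up the problem. Section 3 gives the lower bounds, and Section 4 gives the procedure and the optimality results. Section 5 treats adaptive audits and estimation of the false discovery proportion (FDP). Related work is discussed in Appendix A, and all proofs are in Appendix B.

## 2 Preliminary

### 2.1 Problem Setup

Let $X\in\mathcal X$ be a feature, $Y\in[K]$ its clean label and $\tilde Y\in[K]$ its noisy label. A fixed classifier gives $\hat Y=\hat f(X)$, with an uncertainty score $U=U(X)\in[0,1]$. The triples $(X_i,Y_i,\tilde Y_i)$, $i\in[n+m]$, are i.i.d. We observe calibration data $\{(X_i,\tilde Y_i)\}_{i=1}^n$ and test features $\{X_{n+j}\}_{j=1}^m$.

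Fix $\alpha\in(0,1)$, $\epsilon\in(0,1/2)$ and $\kappa\ge1$, and put $\rho=\epsilon/(1-\epsilon)$. The model $\mathcal P_K$ consists of all instances in which $U$ has a continuous distribution and
$$
\mathbb P(\tilde Y=l\mid X,Y=j)=T_{jl},\qquad \min_jT_{jj}\ge1-\epsilon,\qquad \max_k\mathbb P(\hat Y=k)\le\kappa/K,
$$
for an unknown stochastic matrix $\mathbf T$. Our procedures use $X$ only through $(\hat Y,U)$. In the lower bounds, $\mathcal X=[K]\times[0,1]$ and $X=(\hat Y,U)$.

**Audits.** Auditing class $j$ returns an independent draw from row $j$ of $\mathbf T$. At most $N$ audits are made.

- In a *fixed design*, the audited classes are chosen independently of the data. The *uniform audit* is the fixed design with i.i.d. uniform classes.
- In an *$r$-round audit*, the classes are chosen in $r$ batches. Each batch may depend on the calibration data, the test features and all earlier answers.

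**Error and power.** A procedure, possibly randomized, outputs $\mathcal R\subseteq[m]$. We use the overall FDR and the recovery power of Yu et al. (2026):
$$
\mathrm{FDR}=\mathbb E\left[\frac{\#\{j\in\mathcal R:Y_{n+j}\ne\hat Y_{n+j}\}}{1\vee|\mathcal R|}\right],\qquad
\mathrm{rPower}=\mathbb E\left[\frac{\#\{j\in\mathcal R:Y_{n+j}=\hat Y_{n+j}\}}{m}\right].
$$
A procedure is *valid* if $\mathrm{FDR}\le\alpha$ throughout $\mathcal P_K$. Define
$$
R(t)=\mathbb P(U\le t),\qquad V(t)=\mathbb P(Y\ne\hat Y,U\le t),\qquad C(t)=R(t)-V(t).
$$
The oracle power at level $a$ is $\mathrm{Power}^*(a)=\sup\{C(t):V(t)\le aR(t)\}$.

**Definition 1 (Optimal relative loss).** Let $K\to\infty$, with $n,m,N$ depending on $K$ and $n,m\to\infty$. For a given type of audit, $\ell^*$ is the infimum of those $\ell\ge0$ for which some sequence of valid procedures satisfies
$$
\liminf_{K\to\infty}\ \inf_{\mathcal P_K}\ \bigl\{\mathrm{rPower}-(1-\ell)\,\mathrm{Power}^*(\alpha)\bigr\}\ge0 .
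$$

Requiring only $\sup_{\mathcal P_K}\mathrm{FDR}\le\alpha+o(1)$ gives the same $\ell^*$. Indeed, discarding the output with vanishing probability then restores validity.

**Remark 2 (Audits carry no features).** The general plug-in estimator of $\mathbf T$ in Yu et al. (2026, Appendix C.1.1) also uses only label pairs. These are the part of an audit that transfers when the audited items come from another population. If the items came with features from the test population, they would be clean calibration data, and methods for clean labels would apply directly.

### 2.2 Recap: RCS with Estimated Weights

RCS estimates $V(t)$ by counting the calibration points with $\tilde Y_i\ne\hat Y_i$ and $U_i\le t$. Each point receives the weight $w_{\hat Y_i}(X_i)$, where
$$
w_k(x)=\frac{\mathbb P(Y\ne k\mid X=x)}{\mathbb P(\tilde Y\ne k\mid X=x)} .
$$
It then takes the largest threshold with estimated FDP at most $\alpha$. For fixed $K$ and under regularity conditions, Yu et al. (2026, Sections 4.2 and 4.3) prove that $\limsup\mathrm{FDR}\le\alpha$ and $\mathrm{rPower}\to\mathrm{Power}^*(\alpha)$. They also show that the FDR bound survives $L_2$-consistent estimation of the weights.

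## 3 Effects of a Limited Audit on Conformalized Selection

### 3.1 Theory for the Weights

Consistent weights require a diverging number of audits per class, however many noisy labels are available.

**Proposition 3.** *Let $K$ be even and the audit uniform. For every $n$, $m$ and estimator $\hat w$, some instance in $\mathcal P_K$ satisfies, at an independent point $X$,*
$$
\mathbb E\bigl[\,|\hat w_{\hat Y}(X)-w_{\hat Y}(X)|\wedge1\,\bigr]\ge\tfrac12(1-2/K)^N .
$$

Selection depends on the instance only through aggregate quantities such as $V(t)$. A lower bound for selection therefore needs a different argument.

### 3.2 Theory for Arbitrary Procedures

**Theorem 4.** *Let $L\ge1$ be an integer and $K\ge4L+4$. In each case below, for every valid procedure there is an instance in $\mathcal P_K$ with $\mathrm{Power}^*(\alpha)\ge(1-\alpha)/(4L+4)$ and*
$$
\mathrm{rPower}\le(1-\ell+\delta)\,\mathrm{Power}^*(\alpha)+m^{-1/2}.
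$$

1. *For a fixed design,*
$$\ell=\min\{\rho^L,1-\alpha\},\qquad \delta=(n\wedge K)(2N/K)^L .$$
2. *For a fixed design and $\rho\le\alpha\le1/2$,*
$$\ell=\frac{(1-\rho)\rho^L}{\alpha+\rho^L},\qquad \delta=K(2N/K)^L .$$
3. *For $L\ge2$ and an audit with $L-1$ rounds,*
$$\ell=\min\{\rho^L,1-\alpha\},\qquad \delta=8(L+1)\,n(n+N)/K .$$

The bounds hold even if each audit reveals a whole row of $\mathbf T$. In the hard instances, $\hat Y$ is uniform. When $2L+2$ divides $K$, so is $Y$, and the uniform audit is then an i.i.d. sample of $(Y,\tilde Y)$ from the population itself.

**Remark 5 (Idea of the construction).** Group the classes in pairs, and let $J$ swap the two classes in each pair. Let $F$ map pairs onto pairs. The noise sends $y$ to $JF(y)$ with probability $\epsilon$. The clean label is reached by applying $F$ a geometric number of times, with ratio $\rho$. Since $(1-\epsilon)\rho=\epsilon$, the mass that stays at a class equals the mass that the noise delivers to its partner. Noisy labels therefore do not reveal how $F$ matches one pair with the next. The accuracy of the classifier, however, depends on the parity of $L$ consecutive matchings.

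## 4 Chained Selection

### 4.1 Methodology

Write $\mathbf T=(1-\epsilon)\mathbf I+\epsilon\mathbf S$. The matrix $\mathbf S$ is stochastic. For an integer $L\ge1$,
$$
(-\rho\mathbf S)^L=\Bigl(\mathbf I-\frac{\mathbf T}{1-\epsilon}\Bigr)^L=\mathbf I+\sum_{s=1}^Lc_s\mathbf T^s,\qquad c_s=\binom Ls\frac{(-1)^s}{(1-\epsilon)^s}. \tag{1}
$$
Define
$$
M_s(t)=\mathbb E\bigl[\mathbb I\{U\le t\}(\mathbf T^s)_{Y\hat Y}\bigr],\qquad M_s^\circ(t)=\mathbb E\bigl[\mathbb I\{U\le t\}(\mathbf T^s)_{\hat Y\hat Y}\bigr].
$$
By (1), the functions $R,M_1,\dots,M_L$ determine $V(t)$ to within $\rho^LR(t)$. A calibration label has already passed through $\mathbf T$ once. Hence $M_s$ can be estimated by counting chains of $s-1$ audited pairs that lead from $\tilde Y_i$ to $\hat Y_i$.

Take $L$ disjoint folds of size $N_0=\lfloor N/L\rfloor\ge1$ from a uniform audit. Let $\hat T^{(u)}_{jl}$ be $K/N_0$ times the number of audits in fold $u$ with class $j$ and answer $l$. Set
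$$
\hat M_s(t)=\frac1n\sum_{i=1}^n\mathbb I\{U_i\le t\}\bigl(\hat{\mathbf T}^{(1)}\cdots\hat{\mathbf T}^{(s-1)}\bigr)_{\tilde Y_i\hat Y_i},
$$
$$
\hat M^\circ_s(t)=\frac1m\sum_{j=1}^m\mathbb I\{U_{n+j}\le t\}\bigl(\hat{\mathbf T}^{(1)}\cdots\hat{\mathbf T}^{(s)}\bigr)_{\hat Y_{n+j}\hat Y_{n+j}},
$$
where an empty product is $\mathbf I$. Let $R_m(t)$ be the fraction of test scores that are at most $t$. We use one of two estimates of $V$. Each comes with a variance parameter $v$ and bias parameters $\theta,\Delta$.

The **basic estimate** is
$$
\hat V(t)=\bigl(1-\rho^L\,\mathbb I\{L\text{ even}\}\bigr)R_m(t)+\sum_{s=1}^Lc_s\hat M_s(t),
$$
with
$$
v=v_1:=\Bigl(\frac1n+\frac\kappa K\Bigr)\Bigl(1+\frac K{N_0}\Bigr)^{L-1},\qquad\theta=1,\qquad\Delta=\rho^L .
$$
For $L=1$ it needs no audit, and $v_1=1/n+\kappa/K$.

The **centered estimate** also counts chains that start and end at a test prediction. It is
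$$
\hat V(t)=\frac1{1+\rho^L}\sum_{s=1}^Lc_s\bigl\{\hat M_s(t)-\hat M^\circ_s(t)\bigr\},
$$
with
$$
v=v_1+\Bigl(\frac1m+\frac\kappa K\Bigr)\Bigl(1+\frac K{N_0}\Bigr)^{L},\qquad\theta=\frac{1-\rho^L}{1+\rho^L},\qquad\Delta=0 .
$$

For either estimate, put $\eta=(3^{L+2}v^{1/3}+4m^{-1/2})^{1/3}$. Given a working level $a\in(0,1)$, call a threshold $t$ *admissible* if
$$
R_m(t)\ge\eta\qquad\text{and}\qquad\hat V(t)\le aR_m(t)+\eta^2 .
$$
*Chained selection* returns every $j$ such that $U_{n+j}\le t$ for some admissible $t$.

### 4.2 FDR Control and Optimality

**Theorem 6.** *For every instance in $\mathcal P_K$, chained selection with either estimate satisfies*
$$
\mathrm{FDR}\le\frac{a+\Delta+2\eta}{\theta},\qquad \mathrm{rPower}\ge\mathrm{Power}^*(a)-2\eta .
$$

This gives two valid procedures. The deterministic one uses $a=\theta\alpha-\Delta-2\eta$, when this is positive. The randomized one uses $a=\alpha$ and keeps its output with probability $\theta\alpha/(\alpha+\Delta+2\eta)$, selecting nothing otherwise. Comparing the latter with Theorem 4 gives our main result. Write $\lambda=\min\{N/K,1\}$.

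**Theorem 7.** *Consider the uniform audit. Suppose that, for a fixed integer $L\ge1$,*
$$
(n\wedge K)\lambda^{L-1}\to\infty\qquad\text{and}\qquad(n\wedge K)\lambda^L\to0. \tag{2}
$$
*Then*
$$
\min\{\rho^L,1-\alpha\}\le\ell^*\le\frac{\rho^L}{\alpha+\rho^L}.
$$
*Moreover:*

1. *If $K\lambda^L\to0$ and $\rho\le\alpha\le1/2$, then*
$$(1-\rho)\frac{\rho^L}{\alpha+\rho^L}\le\ell^*\le\frac{\rho^L}{\alpha+\rho^L}.$$
2. *If $(m\wedge K)\lambda^L\to\infty$, then $\ell^*\le2\rho^L/(1+\rho^L)$.*

For $n\asymp K^\nu$ and $N\asymp K^\gamma$ with $\nu>0$ and $0<\gamma<1$, condition (2) holds with
$$
L=\Bigl\lceil\frac{\nu\wedge1}{1-\gamma}\Bigr\rceil,
$$
provided that the ratio is not an integer. If $n\ge K$, the condition $K\lambda^L\to0$ of part 1 follows from (2). Part 2 shows that when calibration labels are the limiting resource, unlabeled test points remove the factor $1/\alpha$.

For example, take $n\ge K$, $\alpha=0.1$ and $\epsilon=1/11$. Part 1 gives the following values.

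| Audit exponent $\gamma$ | Optimal relative loss $\ell^*$ |
|---|---|
| $0<\gamma<1/2$ | between 8.1% and 9.1% |
| $1/2<\gamma<2/3$ | between 0.89% and 1.0% |
| $2/3<\gamma<3/4$ | between 0.089% and 0.10% |

**Corollary 8.** *For the uniform audit with $N\ge1$, we have $\ell^*=0$ if and only if $\log(1/\lambda)=o(\log(n\wedge K))$. For $n\ge K$, this condition is $N\ge K^{1-o(1)}$.*

In particular, oracle power is attainable with $n\ge K$ and $N\asymp K/\log K$. Almost every class is then unaudited, and the lower bound on the weight error in Proposition 3 tends to $1/2$.

## 5 Specializations

### 5.1 Selection with Adaptive Audits

An adaptive audit can build the chains directly. Given $r\ge1$ rounds, let $L=r+1$ and $n'=n\wedge\lfloor N/r\rfloor$. For $i\le n'$, start at $Z_{i,0}=\tilde Y_i$. In round $u$, audit class $Z_{i,u-1}$ and call the answer $Z_{i,u}$. Use the basic estimate with
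$$
\hat M_s(t)=\frac1{n'}\sum_{i=1}^{n'}\mathbb I\{U_i\le t,\ Z_{i,s-1}=\hat Y_i\},\qquad v=\frac1{n'} .
$$

**Theorem 9.** *Theorem 6 holds for this estimate whenever $n'\ge1$. For $r$-round audits with $r$ fixed and $N\to\infty$,*
$$
\ell^*\le\frac{\rho^{r+1}}{\alpha+\rho^{r+1}} .
$$
*If also $n(n+N)=o(K)$, then $\ell^*\ge\min\{\rho^{r+1},1-\alpha\}$.*

Letting $r$ grow slowly, any diverging number of adaptive audits suffices for oracle power. By contrast, Theorem 4 shows that every fixed design needs $K^{1-o(1)}$ audits.

### 5.2 Estimating the FDP

RCS rests on an estimate of the population FDP $V(t)/R(t)$. For this estimation problem, our upper and lower bounds agree exactly.

**Corollary 10.** *Assume either a uniform audit satisfying (2), or an $r$-round audit with $r$ fixed, $L=r+1$, $N\to\infty$ and $n(n+N)=o(K)$. Fix $t\in(0,1)$. As $K,n,m\to\infty$,*
$$
\inf_{\hat e}\ \sup\ \mathbb E\Bigl|\hat e-\frac{V(t)}{R(t)}\Bigr|\ \longrightarrow\ \frac{\rho^L}2,
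$$
*where the supremum is over instances in $\mathcal P_K$ with $R(t)\ge1/(4L+4)$.*

## 6 Discussion

FDR control with oracle power does not require consistent weights or a consistent estimate of the transition matrix. The attainable power is governed by the length of the chains that can be assembled from calibration points and audited pairs. Each additional link reduces the loss by a factor $\rho$, up to constants.

We have not found the exact value of $\ell^*$. For $\rho\le\alpha\le1/2$, our bounds differ by a factor of $1/(1-\rho)$ in part 1 of Theorem 7 and at most $2$ in part 2. In the other cases of Theorems 7 and 9, they differ by a factor of at most $1/\alpha$. The transitions between steps and long-tailed class frequencies also remain open. The margin $\eta$ was chosen to keep the proofs short and is too conservative for moderate samples. We report no experiments.

## Appendix A. Further Discussion of Related Work

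The closest work is Yu et al. (2026), whose selection task, noise model and oracle benchmark we use. Their results hold for fixed $K$ and are consistent with ours. Leclerc and Seiler (2026) bound the FDR of uncorrected conformal selection under binary label flips. For prediction sets, Sesia, Wang and Tong (2025) allow a known or fitted contamination model, and Penso, Goldberger and Fetaya (2025) treat many classes with known noise. De Juan et al. (2026) give finite-sample guarantees for estimating the transition matrix by selective classification. Correcting noisy labels through $\mathbf T^{-1}$ appears in Natarajan et al. (2013) and Patrini et al. (2017).

Our upper bounds combine known ideas. Inverting a matrix by random walks goes back to von Neumann and Ulam (see Forsythe and Leibler, 1950). Adding further misclassification and extrapolating back is the idea of the misclassification SIMEX (Küchenhoff, Mwalili and Lesaffre, 2006). Kong and Valiant (2017, 2018) use cycle and chain statistics, together with polynomial approximation, to estimate functionals of a matrix that cannot itself be estimated. Cohen-Steiner et al. (2018) estimate spectral moments by walks, with no dependence on the dimension. Lowering the FDR by random abstention is a standard device.

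Parities hidden along cycles underlie the streaming lower bounds of Verbin and Yu (2011), which also have exponents $1-1/L$. Jin, Musco, Sidford and Singh (2023) compare short cycles with cycles of twice the length to limit spectrum estimation. Similar exponents arise in support estimation (Eden et al., 2021). Our bound for rounds follows the pattern of pointer-chasing arguments (Nisan and Wigderson, 1993).

The additional obstacle here is that calibration labels are themselves draws from $\mathbf T$, and they may be unlimited in number. The cancellation in Lemma 11 makes them uninformative about the hidden matchings. It does so while leaving a gap in accuracy equal to the truncation error $\rho^L$ in (1). To our knowledge, this construction is new.

## Appendix B. Technical Proofs

### B.1 Proof of Proposition 3

Let $\hat Y$ and $U$ be independent and uniform, and group the classes in pairs. Give each pair one of two types by independent fair coins.

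- In the first type, $Y=\hat Y$, and the noise swaps the two classes with probability $\epsilon$.
- In the second type, $Y$ is the partner of $\hat Y$ with probability $\epsilon$ and equals $\hat Y$ otherwise. There is no noise.

The law of $(X,\tilde Y)$ does not depend on the types. The weight $w_{\hat Y}(X)$ is $0$ for the first type and $1$ for the second.

With probability $(1-2/K)^N$, the pair containing $\hat Y$ is unaudited. Its type is then independent of the data. Since $(|x|\wedge1)+(|x-1|\wedge1)\ge1$ for all real $x$, the claimed bound holds on average over the types. It therefore holds for some choice of types. ∎

### B.2 Proof of Theorem 4

**Classes.** Let $B=\lfloor K/(2L+2)\rfloor$, so that $B\ge2$ and $B/K\ge1/(4L+4)$. Name $(2L+2)B$ of the classes by triples $(b,s,x)$, where $b\in[B]$ is the *block*, $s\in\{0,\dots,L\}$ is the *pair* and $x\in\{\pm1\}$. The other classes, at most $2L+1$ in number, are *spare*. Let $J(b,s,x)=(b,s,-x)$.

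Given signs $\tau_b,\sigma_{b,0},\dots,\sigma_{b,L-1}$ for each block, define
$$
k_b=(b,L,1),\qquad z_b=(b,0,\tau_b),\qquad F(b,s,x)=(b,s+1,\sigma_{b,s}x)\quad(s<L),
$$
and put $H=\{k_1,\dots,k_B\}$. There are two versions of the construction.

- In the *path version*, $F(b,L,x)=(b,L,x)$.
- In the *cycle version*, $\tau_b=1$ and $F(b,L,x)=F(b,0,x)$.

**Noise.** A label $y$ in a block is kept with probability $1-\epsilon$ and replaced by $JF(y)$ otherwise. Spare labels are never changed.

**Clean labels.** Fix $\beta\in[0,1]$. Let $\mathbb P(G=s)=(1-\rho)\rho^s$ for $s\ge0$. Let $\pi_b$ be the law of $F^G(y)$, where $y$ is independent of $G$ and equals $z_b$ with probability $\beta$ and $k_b$ otherwise. Draw $\hat Y$ uniformly. Given $\hat Y$, draw $U$ and $Y$ independently, as follows.

- If $\hat Y=k_b$, then $U$ is uniform on $[0,1/2]$ and $Y\sim\pi_b$.
- If $\hat Y\notin H$, then $U$ is uniform on $(1/2,1]$. Let $b'$ be the block that cyclically follows the block of $\hat Y$, with $b'=1$ if $\hat Y$ is spare. Draw $Y$ from block $b'$ with probabilities $\{1-\pi_{b'}(y)\}/(2L+1)$.

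Predictions outside $H$ are always wrong. They serve only to make $\hat Y$ uniform, and to make $Y$ uniform when there are no spare classes.

**Priors.** For $\omega\in\{+1,-1\}$, choose the signs uniformly subject to
$$
\tau_b\prod_{s=0}^{L-1}\sigma_{b,s}=\omega\qquad\text{for every }b,
$$
keeping $\tau_b=1$ in the cycle version. Then assign the labels $[K]$ to the classes by an independent uniform bijection $\Pi$. Every resulting instance lies in $\mathcal P_K$. Write $\mathbb P_\pm$ for the joint law of the instance and the data.

**Lemma 11.** *(a) On $\{\hat Y\in H\}$, the probability $\mathbb P(Y\ne\hat Y\mid X)$ equals a constant $e_\omega$. In the path version,*
$$
e_+=\beta(1-\rho^L),\qquad e_-=\beta .
$$
*In the cycle version,*
$$
1-e_+=(1-\rho)\Bigl(\frac1{1-\rho^L}-\beta\Bigr),\qquad 1-e_-=(1-\rho)\Bigl(\frac1{1-\rho^{2L}}-\beta\Bigr).
$$
*(b) If $l$ lies in pair $0$ of block $b$, then $\mathbb P(\tilde Y=l\mid X)$ depends on the signs only through $\tau_b$. For all other $l$, it does not depend on the signs.*

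*Proof.* (a) In the path version, $F$ fixes $k_b$. The class $F^s(z_b)$ lies outside pair $L$ for $s<L$ and equals $(b,L,\omega)$ for $s\ge L$. Since $\mathbb P(G\ge L)=\rho^L$, the first two formulas follow.

In the cycle version, $F^s(k_b)=F^s(z_b)$ for $s\ge1$. This class lies in pair $L$ exactly when $s=iL$ for some $i\ge1$, and then it equals $(b,L,\omega^i)$. Hence
$$
1-e_\omega=(1-\rho)\Bigl(1-\beta+\sum_{i\ge1}\rho^{iL}\,\mathbb I\{\omega^i=1\}\Bigr),
$$
which gives the other two formulas.

(b) Let $\mathbf e_y$ be the point mass at $y$. If $Y=F^G(y)$ for a fixed $y$, then the law of $\tilde Y$ is
$$
(1-\rho)\sum_{s\ge0}\rho^s\bigl\{(1-\epsilon)\mathbf e_{F^sy}+\epsilon\,\mathbf e_{JF^{s+1}y}\bigr\}
=(1-2\epsilon)\Bigl\{\mathbf e_y+\sum_{s\ge1}\rho^s\bigl(\mathbf e_{F^sy}+\mathbf e_{JF^sy}\bigr)\Bigr\}.
$$
Here we used $\epsilon=(1-\epsilon)\rho$ and $(1-\rho)(1-\epsilon)=1-2\epsilon$. Each summand on the right depends only on the pair containing $F^sy$, and that pair does not depend on the signs. Thus $\pi_b\mathbf T$ depends on the signs only through the term $\beta(1-2\epsilon)\mathbf e_{z_b}$. This proves the claim when $\hat Y\in H$.

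When $\hat Y\notin H$, the law of $\tilde Y$ is $(\mathbf 1_{b'}\mathbf T-\pi_{b'}\mathbf T)/(2L+1)$, where $\mathbf 1_{b'}$ is the indicator of block $b'$. For $l$ in this block, $(\mathbf 1_{b'}\mathbf T)_l$ equals $1-\epsilon$ plus $\epsilon$ times the number of pairs that $F$ maps onto the pair of $l$. This number does not depend on the signs. ∎

**Lemma 12.** *Use the path version in cases 1 and 3 of Theorem 4, and the cycle version in case 2. For every $\beta$, the laws of the observations under $\mathbb P_+$ and $\mathbb P_-$ are within total variation distance $\delta$.*

*Proof.* We may let an audit of $y$ return $JF(y)$, or $y$ if $y$ is spare. This reveals row $y$ of $\mathbf T$, from which the procedure can simulate an ordinary answer. The observations include the procedure's random seed, which also generates any fixed design.

Say that $\tau_b$ is *touched* if some $\tilde Y_i$, $i\le n$, lies in pair $0$ of block $b$. Say that $\sigma_{b,s}$ is touched if a class in pair $s$ of block $b$ is audited. In the cycle version, $\tau_b$ always counts as touched, and an audit in pair $L$ also touches $\sigma_{b,0}$. Let $\mathcal E$ be the event that all signs of some block are touched.

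Condition on $\Pi$, the seed and all features. Their joint law does not depend on the signs. Each audited class is now a function of the noisy labels and the earlier answers. The probability of a given sequence of noisy labels and answers is therefore a product of factors $\mathbb P(\tilde Y=l_i\mid X_i)$ and indicators that the answers are correct. By Lemma 11(b), it depends only on the touched signs.

If the sequence lies outside $\mathcal E$, choose an untouched sign in every block. Flipping these signs is a bijection between the sign configurations for $\omega=+1$ and those for $\omega=-1$, and it preserves the probability of the sequence. Hence the two laws agree outside $\mathcal E$, and their distance is at most $\mathbb P_+(\mathcal E)$. We now bound this probability.

*Case 1.* Given its size, the set of audited classes is uniformly distributed after applying $\Pi^{-1}$. It is independent of the signs and of the calibration sample expressed in the original class names. Thus any $L$ specified distinct classes are all audited with probability at most $(N/K)^L$. At most $n\wedge K$ blocks have $\tau_b$ touched. In each of them, there are $2^L$ ways to choose one class from each of pairs $0,\dots,L-1$. Therefore $\mathbb P_+(\mathcal E)\le(n\wedge K)(2N/K)^L$.

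*Case 2.* Four classes of each block touch $\sigma_{b,0}$, and two touch each later sign. The same argument gives $\mathbb P_+(\mathcal E)\le2B(2N/K)^L\le K(2N/K)^L$.

*Case 3.* Put $r=L-1$. We may assume $n+N\le K/6$, since otherwise $\delta\ge1$. Let $\mathcal D$ be the union of pairs $1,\dots,r$ over the blocks in which $\tau_b$ is touched. Then $|\mathcal D|\le2rn$ and $\mathcal D\cap H=\emptyset$.

Let $\mathcal E_1$ be the event that some $\hat Y_i$ or $\tilde Y_i$, $i\le n$, lies in $\mathcal D$. The sign $\tau_b$ of that block must then be touched by a different calibration point. Indeed, if $\tilde Y_i\in\mathcal D$, then $\tilde Y_i$ is not in pair $0$. If $\hat Y_i\in\mathcal D$, then $\tilde Y_i$ is in another block. In every instance, each block contains $\tilde Y$ with probability at most $(4L+4)/K$. A union bound over ordered pairs of calibration points gives
$$
\mathbb P_+(\mathcal E_1)\le8(L+1)n^2/K .
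$$

At the start of a round, call a label *fresh* if it is outside $\Pi(H)$ and has not appeared in the calibration data or as an earlier query or answer. There are at least $K-B-2n-2N\ge K/2$ fresh labels, since $B\le K/6$. Let $\mathcal E_2$ be the event that a fresh label belonging to a class in $\mathcal D$ is audited.

Condition on the signs, the calibration sample in the original class names, $\Pi(H)$, and the observations made before the round. The test features depend on $\Pi$ only through $\Pi(H)$. Composing $\Pi$ with a permutation of the fresh labels therefore leaves its conditional law unchanged. Each fresh label thus belongs to a class in $\mathcal D$ with conditional probability at most $2rn/(K/2)$. Summing over the audits gives
$$
\mathbb P_+(\mathcal E_2)\le4rnN/K .
$$

Outside $\mathcal E_1\cup\mathcal E_2$, we claim that a class of $\mathcal D$ audited in round $u$ has pair index $s\le u-1$. We use induction on $u$. Such a class must have been a query or an answer in an earlier round, so $u\ge2$. If it was a query, the induction hypothesis applies. If it was an answer, the corresponding query was in pair $s-1$ of the same block. Then either $s=1$, or that query was in $\mathcal D$ and $s-1\le u-2$. This proves the claim.

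Consequently, no class of $\mathcal D$ in pair $r$ is audited within $r$ rounds, and $\mathcal E$ does not occur. Hence $\mathbb P_+(\mathcal E)\le\mathbb P_+(\mathcal E_1)+\mathbb P_+(\mathcal E_2)\le\delta$. ∎

**From indistinguishability to power.** Suppose that $\beta>0$ or that the cycle version is used, so that $e_->0$, and suppose that $e_+\le\alpha$. Let $h=B/K$. In every instance with $\omega=+1$, the threshold $1/2$ is feasible and captures all correct predictions. Thus
$$
\mathrm{Power}^*(\alpha)=h(1-e_+)\ge\frac{1-\alpha}{4L+4}.
$$

Let $m_H$ be the number of test points with $U\le1/2$. Let $\phi$ be the number of these that are selected, divided by $1\vee m_H$. Then $\phi\in[0,1]$ is a function of the observations.

Selecting a point with $U>1/2$ adds an error and cannot decrease the FDP. So the FDP is at least the number of wrong selections with $U\le1/2$, divided by $1\vee m_H$. Given the instance and the observations, each test point with $U\le1/2$ is wrong with probability $e_\omega$. Validity therefore gives $e_-\mathbb E_-\phi\le\alpha$. By Lemma 12, $\mathbb E_+\phi\le\alpha/e_-+\delta$.

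Since $\mathbb E|m_H/m-h|\le m^{-1/2}$, the average of rPower over the instances with $\omega=+1$ is
$$
(1-e_+)\,\mathbb E_+\Bigl[\phi\,\frac{m_H}m\Bigr]\le\Bigl(\frac{\alpha}{e_-}+\delta\Bigr)\mathrm{Power}^*(\alpha)+m^{-1/2}.
$$
Some instance satisfies the same bound. It remains to choose $\beta$.

In cases 1 and 3, take $\beta=\min\{1,\alpha/(1-\rho^L)\}$. Then $e_+\le\alpha$ and $\alpha/e_-=\max\{\alpha,1-\rho^L\}=1-\ell$.

In case 2, the value of $1-e_+$ at $\beta=0$ is at least $1-\rho\ge1-\alpha$. Its value at $\beta=1$ is $(1-\rho)\rho^L/(1-\rho^L)\le\rho\le1-\alpha$. So some $\beta\in[0,1]$ gives $e_+=\alpha$. For this $\beta$,
$$
g:=e_--e_+=\frac{(1-\rho)\rho^L}{1-\rho^{2L}}\ge(1-\rho)\rho^L,
$$
and therefore
$$
1-\frac\alpha{e_-}=\frac g{\alpha+g}\ge\frac{(1-\rho)\rho^L}{\alpha+\rho^L}=\ell .\qquad∎
$$

### B.3 Proof of Theorem 6

We first bound the variance of a chain count. No condition on the columns of $\mathbf T$ is needed.

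**Lemma 13.** *Let $(U_i,\hat Y_i,Z_i)$, $i\in[n]$, be i.i.d. copies of $(U,\hat Y,Z)$, independent of a uniform audit, where $Z$ is any variable in $[K]$. For $0\le d\le L$ and an interval $I$, let*
$$
\hat\mu(I)=\frac1n\sum_{i=1}^n\mathbb I\{U_i\in I\}\bigl(\hat{\mathbf T}^{(1)}\cdots\hat{\mathbf T}^{(d)}\bigr)_{Z_i\hat Y_i},\qquad
\mu(I)=\mathbb E\bigl[\mathbb I\{U\in I\}(\mathbf T^d)_{Z\hat Y}\bigr].
$$
*Then $\mathbb E\hat\mu(I)=\mu(I)$ and*
$$
\operatorname{Var}\hat\mu(I)\le\mu(I)\Bigl(\frac1n+\frac\kappa K\Bigr)\Bigl(1+\frac K{N_0}\Bigr)^d .
$$

*Proof.* For an audit $o=(A,\tilde A)$, let $\mathbf Q(o)$ have entry $K$ at position $(A,\tilde A)$ and zeros elsewhere. Then $\mathbb E\mathbf Q(o)=\mathbf T$, and $\mathbf Q(o)/K$ is substochastic. The statistic $\hat\mu(I)$ is the average of
$$
\psi=\mathbb I\{U\in I\}\bigl(\mathbf Q(o_1)\cdots\mathbf Q(o_d)\bigr)_{Z\hat Y}
$$
over all choices of a sample point $o_0=(U,\hat Y,Z)$ and of one audit $o_u$ from each fold $u\le d$. Independence gives $\mathbb E\psi=\mu(I)$.

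For $\Gamma\subseteq\{0,\dots,d\}$, let $\psi_\Gamma=\mathbb E[\psi\mid o_u,\ u\in\Gamma]$ and $q=|\Gamma\setminus\{0\}|$. Two choices that share exactly the coordinates in $\Gamma$ have covariance $\operatorname{Var}\psi_\Gamma$. This is zero if $\Gamma$ is empty. It is always at most $\|\psi_\Gamma\|_\infty\,\mu(I)$, because $\psi_\Gamma\ge0$. Integrating out $o_u$, $u\ge1$, replaces $\mathbf Q(o_u)$ by $\mathbf T$.

If $0\in\Gamma$, the resulting matrix product is $K^q$ times a substochastic matrix, so $\psi_\Gamma\le K^q$. The fraction of pairs of choices that share exactly $\Gamma$ is at most $n^{-1}N_0^{-q}$.

If $0\notin\Gamma$ and $\Gamma\ne\emptyset$, let $u=\max\Gamma$. For every $j$, entry $(j,k)$ of the resulting product is at most $K^q(\mathbf T^{d-u})_{\tilde A_uk}$. Hence
$$
\psi_\Gamma\le K^q\sum_k\mathbb P(\hat Y=k)\,(\mathbf T^{d-u})_{\tilde A_uk}\le K^q\,\frac\kappa K .
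$$
The fraction of pairs that share exactly $\Gamma$ is at most $N_0^{-q}$.

Summing over $\Gamma$ bounds the variance by $\mu(I)(1/n+\kappa/K)\sum_{q=0}^d\binom dq(K/N_0)^q$, as claimed. ∎

**Lemma 14.** *Let $\hat\mu$ be a random nonnegative measure on $[0,1]$ whose mean $\mu$ is atomless and has mass at most one. If $v>0$ and $\operatorname{Var}\hat\mu(I)\le v\mu(I)$ for all intervals $I$, then*
$$
\mathbb E\sup_t\bigl|\hat\mu([0,t])-\mu([0,t])\bigr|\le3v^{1/3}.
$$

*Proof.* The left side is at most $2$, so we may assume $v\le1$. Partition $[0,1]$ into $q=\lceil v^{-1/3}\rceil\le2v^{-1/3}$ intervals $I_j$ with $\mu(I_j)\le1/q$. For an interval $I'\subseteq I_j$,
$$
|\hat\mu(I')-\mu(I')|\le\max\{\hat\mu(I_j),\mu(I_j)\}\le|\hat\mu(I_j)-\mu(I_j)|+1/q .
$$
Each $[0,t]$ consists of whole intervals $I_j$ and at most one partial interval. The supremum is therefore at most $1/q+\sum_j|\hat\mu(I_j)-\mu(I_j)|$. By Cauchy–Schwarz, its mean is at most $1/q+\sqrt{qv}\le(1+\sqrt2)v^{1/3}$. ∎

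**Bias.** Let $\bar V$ be obtained from $\hat V$ by replacing $R_m,\hat M_s,\hat M_s^\circ$ with $R,M_s,M_s^\circ$. We claim that
$$
\theta V(t)-\Delta R(t)\le\bar V(t)\le V(t)\qquad\text{for all }t. \tag{3}
$$
Take entries $(Y,\hat Y)$ and $(\hat Y,\hat Y)$ of (1), multiply by $\mathbb I\{U\le t\}$, and take expectations. This gives
$$
R(t)+\sum_{s=1}^Lc_sM_s(t)=V(t)+(-\rho)^L\,\mathbb E\bigl[\mathbb I\{U\le t\}(\mathbf S^L)_{Y\hat Y}\bigr], \tag{4}
$$
$$
R(t)+\sum_{s=1}^Lc_sM^\circ_s(t)=(-\rho)^L\,\mathbb E\bigl[\mathbb I\{U\le t\}(\mathbf S^L)_{\hat Y\hat Y}\bigr]. \tag{5}
$$
The expectation in (4) lies in $[0,R(t)]$. This proves (3) for the basic estimate, for both parities of $L$.

The integrands in (4) and (5) agree when $Y=\hat Y$ and otherwise differ by at most $\mathbb I\{U\le t\}$. Subtracting (5) from (4) gives
$$
\Bigl|\sum_{s=1}^Lc_s\{M_s(t)-M_s^\circ(t)\}-V(t)\Bigr|\le\rho^LV(t).
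$$
This proves (3) for the centered estimate.

**Fluctuations.** Let $V_m(t)$ be the fraction of test points that are wrongly classified and have score at most $t$. Put
$$
W=\sup_t|\hat V(t)-\bar V(t)|+\sup_t|R_m(t)-R(t)|+\sup_t|V_m(t)-V(t)| .
$$
Since $\mathbb E[(\mathbf T^{s-1})_{\tilde Y\hat Y}\mid X,Y]=(\mathbf T^s)_{Y\hat Y}$, Lemma 13 applies to $\hat M_s$ and $M_s$ with $Z=\tilde Y$ and $d=s-1$. It applies to $\hat M_s^\circ$ and $M_s^\circ$ with the test sample, $Z=\hat Y$ and $d=s$. By Lemma 14, each such function appearing in $\hat V$ has expected uniform error at most $3v^{1/3}$. Also, $\sum_s|c_s|\le3^L$ because $\epsilon<1/2$.

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that the empirical distribution function of $m$ i.i.d. real variables has uniform error above $x$ with probability at most $2e^{-2mx^2}$. Its expected uniform error is thus at most $\sqrt{\pi/(2m)}$. This applies to $R_m$. It also applies to $V_m$, after giving score $2$ to correctly classified points. For either estimate, we obtain
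$$
\mathbb EW\le2\cdot3^{L+1}v^{1/3}+3\sqrt{\pi/(2m)}\le\eta^3. \tag{6}
$$

**FDR.** If $\eta>1$, nothing is selected and both claims are trivial. Assume $\eta\le1$. A nonempty selection equals $\{j:U_{n+j}\le t\}$ for some admissible $t$. For this $t$, (3) gives
$$
\theta V_m(t)\le\hat V(t)+\Delta R_m(t)+W\le(a+\Delta)R_m(t)+\eta^2+W .
$$
Since $R_m(t)\ge\eta$, the FDP is at most $(a+\Delta+\eta+W/\eta)/\theta$. Taking expectations and using (6) proves the FDR bound.

**Power.** Fix $t$ with $V(t)\le aR(t)$. By (3), $\hat V(t)\le aR_m(t)+W$. By (6) and Markov's inequality, $W\le\eta^2$ with probability at least $1-\eta$. On this event, either $t$ is admissible or $R_m(t)<\eta$. In both cases, the procedure misses at most $\eta m$ test points with score at most $t$. Hence $\mathrm{rPower}\ge C(t)-2\eta$. Taking the supremum over $t$ completes the proof. ∎

### B.4 Proof of Theorem 7

For $N\ge L$, we have $N_0\ge N/(2L)$, and so $1+K/N_0\le(2L+1)/\lambda$. If $L\ge2$, the first condition in (2) forces $N\to\infty$. For every $L\ge1$, that condition therefore gives
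$$
v_1\le\frac{(1+\kappa)(2L+1)^{L-1}}{(n\wedge K)\lambda^{L-1}}\to0 .
$$
Thus $\eta\to0$ for the basic estimate. If also $(m\wedge K)\lambda^L\to\infty$, then $N\to\infty$, and the same calculation gives $\eta\to0$ for the centered estimate.

By Theorem 6, the randomized procedure is valid and satisfies
$$
\mathrm{rPower}\ge\frac{\theta\alpha}{\alpha+\Delta+2\eta}\bigl\{\mathrm{Power}^*(\alpha)-2\eta\bigr\}
$$
throughout $\mathcal P_K$. Hence $\ell^*\le1-\theta\alpha/(\alpha+\Delta)$. This equals $\rho^L/(\alpha+\rho^L)$ for the basic estimate and $2\rho^L/(1+\rho^L)$ for the centered estimate.

For the lower bounds, the second condition in (2) implies that $\lambda=N/K$ eventually. It also gives $\delta\to0$ in case 1 of Theorem 4. If $K\lambda^L\to0$, then $\delta\to0$ in case 2 as well. The hard instances have oracle power bounded away from zero, and $m\to\infty$. Therefore $\ell^*$ is at least the corresponding value of $\ell$. ∎

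### B.5 Proof of Corollary 8

Suppose that $\log(1/\lambda)=o(\log(n\wedge K))$. Then the first condition in (2) holds for every $L$. The upper bound for the basic estimate in Section B.4 uses only that condition. So $\ell^*\le\rho^L/\alpha$ for every $L$, and $\ell^*=0$.

Otherwise, there is an integer $L$ such that $\log(1/\lambda)\ge(2/L)\log(n\wedge K)$ along a subsequence. Along it, $\lambda=N/K$ eventually and $(n\wedge K)\lambda^L\le1/(n\wedge K)\to0$. Case 1 of Theorem 4 gives $\ell^*\ge\min\{\rho^L,1-\alpha\}>0$. ∎

### B.6 Proof of Theorem 9

Given $(X_i,Y_i)$, the variable $Z_{i,s-1}$ is distributed as row $Y_i$ of $\mathbf T^s$. The chains for different $i$ are independent. Hence $\hat M_s$ is unbiased for $M_s$. Its increment over any interval is an average of $n'$ i.i.d. indicators, so its variance is at most its mean divided by $n'$.

Lemma 14 therefore applies with $v=1/n'$, and the rest of Section B.3 is unchanged. When $n,m,N\to\infty$, we have $\eta\to0$, and the upper bound follows as in Section B.4. The lower bound follows from case 3 of Theorem 4 with $L=r+1$. ∎

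### B.7 Proof of Corollary 10

For the upper bound, use the basic estimate. Let $\hat e$ be the projection of $\hat V(t)/R_m(t)+\rho^L/2$ onto $[0,1]$, with $\hat e=1$ if $R_m(t)=0$. By (3),
$$
\Bigl|\frac{\bar V(t)}{R(t)}+\frac{\rho^L}2-\frac{V(t)}{R(t)}\Bigr|\le\frac{\rho^L}2 .
$$
By (6), $W\to0$ in probability, uniformly over $\mathcal P_K$. Since $R(t)$ is bounded away from zero and $\hat e$ is bounded, the maximal risk is at most $\rho^L/2+o(1)$.

For the lower bound, use the path version with $\beta=1$, and rescale the score monotonically so that $1/2$ becomes $t$. Then $R(t)=B/K\ge1/(4L+4)$ and $V(t)/R(t)=e_\omega$, where $e_--e_+=\rho^L$. Every estimator satisfies $|\hat e-e_+|+|\hat e-e_-|\ge\rho^L$. Integrating against the minimum of the two observation laws and applying Lemma 12 gives
$$
\mathbb E_+|\hat e-e_+|+\mathbb E_-|\hat e-e_-|\ge\rho^L(1-\delta).
$$
Under either hypothesis, $\delta\to0$. The maximal risk is therefore at least $\rho^L/2-o(1)$. ∎
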